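# The Memory Cost of Sparsifying Matrices Deterministically

Claude

*Autonomous unpublished manuscript*

## Abstract

The sampling procedure of Arora, Hazan and Kale approximates an $n\times n$ matrix whose entries have absolute sum $S$ to within $\epsilon$ in spectral norm, using $O(m_0)$ non-zero entries, where $m_0=\sqrt nS/\epsilon$. It remembers nothing from one entry to the next. We determine the cost of removing its randomness, for algorithms that read the entries in a fixed order and have a free, write-only output.

With one pass and $M\le m_0$ bits of memory, the optimal worst-case number of non-zero entries is $\Theta(m_0\cdot m_0/M)$ when the matrix is read row by row. It is $\Theta(m_0\cdot(m_0/M)^{1/3})$ in the most favorable fixed order. Both expressions are capped by the trivial bound $\min\{n^2,S^2/\epsilon^2\}$. The lower bounds hold for $p$ passes in the same order, with $pM$ in place of $M$. We measure the memory retained between entries and do not restrict computation.

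## 1 Introduction

Iterative eigenvalue algorithms spend most of their time multiplying a matrix by vectors, so it pays to replace a large matrix by a sparse approximation. Ideally this is done by a filter: entries flow in, a few flow out, and almost nothing is stored.

Achlioptas and McSherry [AM07] showed that random sampling of entries gives good approximations. Arora, Hazan and Kale [AHK06] gave an especially simple filter. It copies the entries larger than $\epsilon/\sqrt n$ in magnitude and rounds each other entry at random to $0$ or $\pm\epsilon/\sqrt n$. With high probability the error is $O(\epsilon)$ and only $O(\sqrt nS/\epsilon)$ entries survive, where $S=\sum_{ij}|A_{ij}|$. Later work [DZ11, AKL13, BKKS21] refined the sampling probabilities.

Can a deterministic filter do as well? Doron et al. [DMVZ20] sparsify graphs deterministically in very small space, but they reread the input freely. The known lower bounds address other questions. Braverman et al. [BKKS21] construct matrices that have no sparse approximation at all. Bhattacharjee et al. [BDM⁺23] bound the number of entries that a deterministic algorithm must read. Space bounds for matrix sketches [GLPW16, KPW21] concern algorithms that hold their answer in memory. A filter reads every entry and need not hold its answer. To our knowledge, no memory lower bound was known in this setting.

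This note gives one, together with the optimal one-pass trade-off between memory and sparsity. Suppose that the bound of [AHK06] is asymptotically smaller than the trivial bounds. Then a deterministic one-pass algorithm that matches it needs a constant number of bits of memory for each entry in that bound, in every fixed order of reading. With less memory the output must grow polynomially. The exponent is $1$ for row-by-row reading and $1/3$ for the best order.

The reason is that random errors made in different parts of the stream point in unrelated directions. A deterministic algorithm with a short memory can be steered so that all these errors correlate with one rank-one matrix.

Several ingredients are borrowed. Fixing memory states to obtain a product set of inputs is standard for deterministic streaming lower bounds; see [CK16, KPW21]. Write-only output appears in the W-stream model [DFR06], although there a later pass reads what an earlier pass wrote. Our algorithms combine bit-by-bit rounding [LSV86] with buffers of geometrically varying capacity, as in [KLL16, KL19].

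## 2 Preliminaries

We write $\|A\|_2$ for the spectral norm, $\|A\|_F$ for the Frobenius norm, and $\|A\|_1=\sum_{ij}|A_{ij}|$. Logarithms and entropies are to base 2. All implied constants are absolute. Throughout, $n\ge2$ and $S>\epsilon>0$, and $p,M$ are positive integers.

Fix an order of the $n^2$ positions. The *row order* lists the first row, then the second, and so on. A *$(p,M)$-algorithm* reads the entries of a real matrix $A$ in this order $p$ times. Between entries it retains a state of $M$ bits, starting from a fixed state.

On reading an entry, the algorithm chooses its next state and issues any number of updates of the form "add $v$ to $\tilde A_{ij}$". Both choices are arbitrary functions of the state, the entry, its position and the pass number. The output $\tilde A$ starts at zero and cannot be read. Updates may have any real value, may address any position, and may cancel each other.

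The algorithm *achieves sparsity $m$* if, for every $A$ with $\|A\|_1\le S$, the final output has at most $m$ non-zero entries and satisfies $\|A-\tilde A\|_2\le\epsilon$. Put
$$m_0=\frac{\sqrt nS}{\epsilon},\qquad m_1=\min\Big\{n^2,\frac{S^2}{\epsilon^2}\Big\}.$$
Sparsity $m_1$ needs no memory. One can copy everything, or keep only the entries of magnitude at least $\epsilon^2/S$, which leaves Frobenius error at most $\epsilon$. The bound $m_0$ of [AHK06] is the smaller of the two when $\sqrt n<S/\epsilon<n^{3/2}$.

We use two tools. A family of vectors in $\{\pm1\}^F$ *shatters* $I\subseteq F$ if it exhibits every sign pattern on $I$. The Sauer–Shelah lemma [Sau72, She72] says that a family which shatters no set of size greater than $d$ has at most $\sum_{i\le d}\binom{|F|}{i}$ members.

The second tool follows from a theorem of Kyng, Luh and Song [KLS20], as shown in Appendix A.

**Lemma 1** *If all rows and columns of a non-negative matrix $U$ have Euclidean length at most $1$, then there are signs $\xi_{ij}$ with $\|(\xi_{ij}U_{ij})\|_2\le8$.*

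## 3 Algorithm and Comparison of Results

For $\gamma,z>0$ define
$$\Psi_\gamma(z)=\min\Big\{m_1,\ \ m_0\cdot\max\{1,m_0/z\}^{\gamma}\Big\}.$$
Our main result is the following lower bound. The results of this section are proved in Section 4.

**Theorem 1** *Suppose that a $(p,M)$-algorithm achieves sparsity $m$. Then:*

1. *In the row order, $m=\Omega(\Psi_1(pM))$.*
2. *In every order, $m=\Omega(\Psi_{1/3}(pM))$.*

The matching algorithms are built from the procedure ROUND in Figure 1. Its output has the same quantized form as in [AHK06]: large entries are copied, and all other non-zero entries have one common magnitude. A *signing* of a set of positions is a matrix that is $\pm1$ on the set and zero elsewhere.

> **Procedure ROUND$(A,\tau,K)$**
>
> The matrix $A$ has at most $w$ rows and at most $w$ columns. Entries are measured in units of $\tau$, and $L=\lceil\log K\rceil$.
>
> 1. **For each** row: output its entries of magnitude at least $1$ as they arrive, and replace them by $0$. Truncate the others toward zero to multiples of $2^{-L}$. Call INSERT(row, $L$).
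> 2. **For** $\ell=L,\dots,1$ and each $t$, call FLUSH$(\ell,t)$.
>
> **INSERT(row, $\ell$)**
>
> 1. If $\ell=0$ or the row is zero, output its non-zero entries and return.
> 2. Put the row in buffer $(\ell,t)$, where its number of non-zero entries lies in $(w2^{-t-1},w2^{-t}]$.
> 3. If this buffer now holds $\lceil K2^{(t-\ell)/2}\rceil$ rows, call FLUSH$(\ell,t)$.
>
> **FLUSH$(\ell,t)$**
>
> 1. Remove all rows from buffer $(\ell,t)$. Let $X$ be a signing, of least spectral norm, of their positions that hold odd multiples of $2^{-\ell}$.
> 2. Add $2^{-\ell}X$ or $-2^{-\ell}X$ to these rows, so that their total absolute sum does not increase.
> 3. Call INSERT(row, $\ell-1$) for each of them.

Figure 1: Procedure ROUND

**Theorem 2** *The following sparsities can be achieved.*

1. *In the row order, $O(\Psi_1(M))$ by a $(1,M)$-algorithm. More generally, $O(\Psi_1(pM))$ by a $(p,M)$-algorithm whenever $p\le\max\{1,m_0/M\}^{2/3}$.*
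2. *In a suitable order depending only on $n$, $S/\epsilon$ and $M$, sparsity $O(\Psi_{1/3}(M))$ by a $(1,M)$-algorithm.*
3. *In every order, $O(\Psi_1(M/\log n))$ by a $(1,M)$-algorithm.*

So both parts of Theorem 1 are tight up to constant factors for one pass. The row order is also the worst order for one pass, up to a logarithmic factor in the memory.

For a concrete comparison, let $S=\Theta(n)$ and let $\epsilon$ be constant. These are the parameters of the example $I+\frac1nJ$ in [AHK06], and of all stochastic matrices. The table gives the order of the optimal one-pass sparsity over all inputs with $\|A\|_1\le S$.

| Memory in bits | Random sampling [AHK06] | Deterministic, best order | Deterministic, row order |
|---|---|---|---|
| $O(1)$ | $n^{3/2}$ | $n^2$ | $n^2$ |
| $n$ | $n^{3/2}$ | $n^{5/3}$ | $n^2$ |
| $n^{6/5}$ | $n^{3/2}$ | $n^{8/5}$ | $n^{9/5}$ |
| $n^{3/2}$ | $n^{3/2}$ | $n^{3/2}$ | $n^{3/2}$ |

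In general, when $pM\le n$, no deterministic algorithm in the row order beats the trivial bound $m_1$ by more than a constant factor. Every input in our class has an approximation with $O(m_0)$ entries. Bounds on the existence of sparse approximations, such as those of [BKKS21], therefore cannot detect this loss.

The sampling schemes of [AM07, DZ11] keep about $n\|A\|_F^2/\epsilon^2$ entries, up to logarithmic factors. For this guarantee, a deterministic algorithm needs memory of that order even to reduce the matrix by a large constant factor.

**Corollary 1** *There is a constant $C$ for which the following holds. Let $\Phi\ge C\epsilon$. Suppose that, on every $A$ with $\|A\|_F\le\Phi$, a $(p,M)$-algorithm in the row order has error at most $\epsilon$ and leaves at most $n^2/384$ non-zero entries. Then $pM=\Omega(\min\{n^2,\ n\Phi^2/\epsilon^2\})$.*

## 4 Analysis

### 4.1 The lower bounds

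We first record an elementary bound that does not involve memory.

**Lemma 2** *Suppose that sparsity $m$ is achieved. If $2m<n$, then $m\ge S^2/(4\epsilon^2)$. If $n\le2m\le n^2$, then $m\ge m_0/6$.*

PROOF: Since $S>\epsilon$, we have $m\ge1$. In the first case, put $2m$ entries equal to $S/(2m)$ in one row. At least $m$ of them are zero in the output, so $\epsilon^2\ge S^2/(4m)$.

In the second case, fill $h=\lceil2m/n\rceil$ rows with the value $S/(hn)\ge S/(4m)$. One of these rows has at least $n/2$ zeros in the output. Hence $\epsilon\ge\sqrt{n/2}\cdot S/(4m)$. □

The main argument uses the following structure. A *layout* with parameters $(g,k,Q)$ consists of:

- disjoint sets of rows $R_1,\dots,R_g$, each of size $k$;
- a division of the reading order into consecutive intervals $T_1,\dots,T_Q$;
- sets $F_{bt}\subseteq T_b\cap(R_t\times[n])$, for $b\in[Q]$ and $t\in[g]$, each containing at most one position from any column.

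Its *weight* is $f=\sum_{b,t}|F_{bt}|$.

**Lemma 3** *Fix a layout and $\alpha>0$. Consider the matrices that are $\pm\alpha$ on the rows in $R_1\cup\dots\cup R_g$ and zero elsewhere. If a $(p,M)$-algorithm has error at most $\epsilon$ and leaves at most $m$ non-zero entries on all of them, then*
$$\epsilon\ \ge\ \frac{\alpha}{g\sqrt{kn}}\Big(\frac f6-\frac{QpM}{3}-m\Big).$$

PROOF: Let $V_b$ be the set of positions of $T_b$ that lie in the chosen rows. Write an input as $A=\sum_ba_b$, where $a_b$ is $\pm\alpha$ on $V_b$ and zero elsewhere. Denote the corresponding output by $\tilde A(a)$.

*Step 1: separating the intervals.* Initially let $\mathcal X_b$ contain all $2^{|V_b|}$ choices of $a_b$. Consider the $pQ$ visits to intervals in chronological order. By induction, the state at the start of a visit to $T_b$ is the same for all inputs in the current set $\prod_c\mathcal X_c$. The state at the end of the visit is therefore a function of $a_b$. Restrict $\mathcal X_b$ to the choices that give its most frequent value.

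At the end of this process,
$$|\mathcal X_b|\ge2^{|V_b|-pM}.\tag{1}$$
On $\mathcal X=\prod_b\mathcal X_b$, the updates issued during visits to $T_b$ depend only on $a_b$. Thus $\tilde A(a)=\sum_bB_b(a_b)$ for some matrix-valued functions $B_b$.

For a reference point $a^*\in\mathcal X$, let $G_b(a_b)$ be the output on the input obtained from $a^*$ by replacing $a_b^*$ with $a_b$. The sum formula gives
$$A-\tilde A(a)=\sum_b\big(a_b-G_b(a_b)\big)+(Q-1)\tilde A(a^*)\qquad\text{for all }a\in\mathcal X.\tag{2}$$

Let $W_b\subseteq V_b$ be the set of positions of $V_b$ at which $G_b(a_b)$ is non-zero. If $a$ and $a^*$ are independent and uniform in $\mathcal X$, then each modified input is uniform in $\mathcal X$. Since the $V_b$ are disjoint, $\sum_b\mathbb E|W_b|\le m$. We may therefore fix $a^*$ so that, for uniform $a_b\in\mathcal X_b$,
$$\sum_b\mathbb E|W_b|\le m.\tag{3}$$

*Step 2: finding positions where the error can be prescribed.* Call $I\subseteq V_b$ *free* if for every $u\in\{\pm1\}^I$ there is a witness $a_b\in\mathcal X_b$ such that $a_b=\alpha u$ on $I$ and $G_b(a_b)=0$ on $I$. Let $d_{bt}$ be the largest size of a free subset of $F_{bt}$.

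Fix $b,t$, write $F=F_{bt}$, and let $a_b$ be uniform in $\mathcal X_b$. Define $Z\in\{0,\pm1\}^F$ to be the sign of $a_b$ on $W_b\cap F$ and zero elsewhere. The function $\nu(z)=(4/5)^{|F|}8^{-|\operatorname{supp}z|}$ is a probability distribution on $\{0,\pm1\}^F$. Hence the entropy of $Z$ satisfies
$$H(Z)\le\mathbb E\log\frac1{\nu(Z)}=|F|\log\tfrac54+3\,\mathbb E|W_b\cap F|.$$

Condition on a value of $Z$, which determines $W_b\cap F$. Any set shattered by the remaining sign patterns of $a_b$ on $F\setminus W_b$ is free. By the Sauer–Shelah lemma, the number of these patterns is at most
$$\sum_{i\le d_{bt}}\binom{|F|}{i}\le8^{d_{bt}}\Big(\frac98\Big)^{|F|}.$$
Since $\frac54\cdot\frac98<\sqrt2$, we obtain
$$H(a_b|_{F_{bt}})\le\tfrac12|F_{bt}|+3\,\mathbb E|W_b\cap F_{bt}|+3d_{bt}.\tag{4}$$

For fixed $b$, the sets $F_{bt}$ are disjoint, and each other position of $V_b$ carries at most one bit. Subadditivity of entropy and (1) give
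$$\sum_tH(a_b|_{F_{bt}})\ge\sum_t|F_{bt}|-pM.$$
Summing over $b$ and using (3) and (4), we get $f-QpM\le f/2+3m+3\sum_{b,t}d_{bt}$. So some $t$ satisfies
$$\sum_bd_{bt}\ge\frac1g\Big(\frac f6-\frac{QpM}3-m\Big).\tag{5}$$

*Step 3: aligning the errors.* For this $t$, choose free sets $I_b\subseteq F_{bt}$ of size $d_{bt}$. Fix a witness $a_b(u)$ for every pattern $u$ on $I_b$.

Let $x$ be a uniform sign vector on $R_t$, extended by zeros. Let $y\in\{\pm1\}^n$ be uniform and independent of $x$. Define $u_b(i,j)=x_iy_j$ for $(i,j)\in I_b$, and give the algorithm the input $A=\sum_ba_b(u_b)$.

We claim that
$$\mathbb E[x_iy_j\mid u_b]=0\qquad\text{for all }(i,j)\notin I_b.\tag{6}$$
This is immediate if $i\notin R_t$. If column $j$ does not meet $I_b$, then $y_j$ is independent of $(x,u_b)$, and the claim again follows.

Otherwise $(i',j)\in I_b$ for some $i'\ne i$, and $x_iy_j=x_ix_{i'}u_b(i',j)$. The positions of $I_b$ lie in distinct columns, so $u_b$ is uniform for each fixed $x$. Thus $u_b$ is independent of $x$, and $\mathbb E[x_ix_{i'}\mid u_b]=0$. This proves (6).

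The matrix $a_b(u_b)-G_b(a_b(u_b))$ is a function of $u_b$ and equals $\alpha u_b$ on $I_b$. By (6), its entries outside $I_b$ contribute nothing in expectation, however large they are:
$$\mathbb E\Big[x^\top\big(a_b(u_b)-G_b(a_b(u_b))\big)y\Big]=\alpha|I_b|.$$
The last term of (2) is a fixed matrix, so it also contributes zero. Therefore
$$\alpha\sum_bd_{bt}=\mathbb E\big[x^\top(A-\tilde A)y\big]\le\epsilon\sqrt{kn}.$$
Together with (5), this proves the lemma. □

We now need layouts with large weight and few intervals. This is where the reading order matters. The *transpose* of an order is obtained by exchanging the two coordinates of every position.

**Lemma 4** *Let $gk\le n$. The row order has a layout with $Q=k$ and $f=gkn$. For every order, either it or its transpose has a layout with $Q\le4k^2$ and $f\ge gkn/8$.*

PROOF: In the row order, divide the first $gk$ rows into $k$ intervals of $g$ rows each, and append the unused rows to the last interval. Let $R_t$ contain the $t$-th row of each interval, and let $F_{bt}$ be the $t$-th row of interval $b$.

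For a general order, use intervals of length $v=\max\{1,\lfloor n^2/(2k^2)\rfloor\}$, the last one possibly shorter. Since $v\ge n^2/(4k^2)$, we have $Q\le4k^2$. Call a row or column *heavy* for an interval if it contains more than $n/k$ of that interval's positions, and *light* otherwise.

If $v=1$, nothing is heavy. If $v>1$, an interval of length $v'\le v$ has at most $v'k/n$ heavy rows and at most $v'k/n$ heavy columns. So at most $(v'k/n)^2\le v'/2$ of its positions lie in both a heavy row and a heavy column. After transposing if necessary, at least $n^2/4$ positions lie in a column that is light for their interval.

Choose disjoint sets $R_1,\dots,R_g$ of size $k$ uniformly at random. Let $F_{bt}$ contain one position from each column that meets $T_b\cap(R_t\times[n])$. A column containing $d\le n/k$ positions of $T_b$ is represented in $F_{bt}$ with probability at least
$$1-(1-d/n)^k\ge1-e^{-kd/n}\ge\frac{kd}{2n}.$$
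Hence $\mathbb Ef\ge g\cdot\frac k{2n}\cdot\frac{n^2}4=gkn/8$, and some choice attains this weight. □

**Lemma 5** *Put $\kappa=1$ for the row order, or $\kappa=2$ for any order. Let $h\le n$ be a power of two, and suppose that $N=hn$ satisfies $N\ge192m$ and $N\ge128pM$. Suppose that a $(p,M)$-algorithm has error at most $\epsilon$ and leaves at most $m$ non-zero entries on every matrix having exactly $N$ non-zero entries, all equal to $\pm\alpha$. Then*
$$\epsilon^2=\Omega\Big(\alpha^2n\cdot\min\big\{h,\ (N/(pM))^{1/\kappa}\big\}\Big).$$

PROOF: Let $k$ be the largest power of two with $k\le h$ and $128k^\kappa pM\le N$, and put $g=h/k$. Transposing the order, the input and the output preserves the hypothesis. By Lemma 4, we may therefore assume that there is a layout with $Q\le4k^\kappa$ and $f\ge N/8$. For this layout,
$$\frac f6-\frac{QpM}3-m\ge\frac N{48}-\frac N{96}-\frac N{192}=\frac N{192}.$$
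As $N=gkn$, Lemma 3 gives $\epsilon\ge\alpha\sqrt{kn}/192$. By maximality, $k\ge\frac1{256}\min\{h,(N/(pM))^{1/\kappa}\}$. □

PROOF OF THEOREM 1: Put $\gamma=1/(2\kappa-1)$, which is $1$ or $1/3$. If $2m<n$, then Lemma 2 gives $m=\Omega(m_1)$. The same conclusion is immediate if $m>n^2/384$. We may thus assume $n/2\le m\le n^2/384$, and Lemma 2 then gives $m\ge m_0/6$.

Choose a power of two $h$ such that $N=hn$ satisfies $192m\le N<384m$. Then $h\le n$. If $N<128pM$, we have $pM>m\ge m_0/6$. In that case $\Psi_\gamma(pM)\le6m_0\le36m$, as required.

Otherwise apply Lemma 5 with $\alpha=S/N$ to get
$$N^2=\Omega\Big(m_0^2\cdot\min\big\{h,\ (N/(pM))^{1/\kappa}\big\}\Big).$$
If the minimum is $h=N/n$, then $N=\Omega(S^2/\epsilon^2)=\Omega(m_1)$. If it is the other term, then $N^{2\kappa-1}=\Omega(m_0^{2\kappa}/(pM))$, that is,
$$N=\Omega\big(m_0\,(m_0/(pM))^{\gamma}\big).$$
Since $m>N/384$ and $m\ge m_0/6$, the theorem follows. □

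PROOF OF COROLLARY 1: Let $h$ be the largest power of two not exceeding $n$, so that $N=hn>n^2/2$. If $N<128pM$, we are done. Otherwise apply Lemma 5 with $\kappa=1$, $m=n^2/384$ and $\alpha=\Phi/\sqrt N$. It gives $\epsilon^2=\Omega(\Phi^2\min\{1,n/(pM)\})$. For $C$ large enough, the minimum cannot be $1$. □

### 4.2 The matching algorithms

**Lemma 6** *Let $\tau>0$, let $A$ have at most $w$ rows and at most $w$ columns, and put $\mu=\|A\|_1/\tau$. In the row order, there is a $(1,M)$-algorithm, not depending on $\mu$, whose output has at most $\mu$ non-zero entries and satisfies*
$$\|A-\tilde A\|_2^2=O\big(\tau^2w\,(1+\mu/M)\big).$$
*For $w\ge2$, the same holds in every order with $M/\log w$ in place of $M$ in the error bound.*

PROOF: Scale so that $\tau=1$. Run ROUND with $K=\max\{1,\lfloor M/(C_0w)\rfloor\}$, where $C_0$ is a large constant. Then $1/K=O(w/M)$.

*Sparsity.* Adding $\pm2^{-\ell}$ to an odd multiple of $2^{-\ell}$ in $[-1,1]$ gives a multiple of $2^{-\ell+1}$ in $[-1,1]$, and never reverses its sign. The two choices in FLUSH therefore change the absolute sum by opposite amounts, so one of them does not increase it.

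It follows that the rows entering any one level have total absolute sum at most $\mu$. The final output, including the copied entries, also has absolute sum at most $\mu$. Its non-zero entries have magnitude at least $1$, so there are at most $\mu$ of them.

*Memory.* If $K=1$, the procedure only discards small entries and needs no memory. Otherwise, the row being read takes $O(w(L+1))=O(Kw)$ bits.

A row in buffer $(\ell,t)$ has at most $d=w2^{-t}$ non-zero entries, where $1\le d\le w$. Its index and support take $O(d\log(ew/d))$ bits, and its values take $O(d(\ell+1))$ bits. Since $2^L<2K$, the buffer holds at most $2K2^{(t-\ell)/2}$ rows. All buffers together use
$$O\Big(Kw\sum_{\ell\ge1,\ t\ge0}2^{-(t+\ell)/2}(t+\ell+1)\Big)=O(Kw)$$
bits. The total is at most $M$ when $C_0$ is large enough.

*Error.* The initial truncation has squared Frobenius error at most $2^{-L}\mu\le\mu/K$. Let $X_\ell$ be the sum of the signings applied at level $\ell$.

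By Lemma 1, a flush of $r$ rows from buffer $(\ell,t)$ uses a signing of squared norm at most $64(r+w2^{-t})$. Each row in this buffer has absolute sum at least $w2^{-t-1-\ell}$. The number of its non-empty flushes is therefore at most
$$1+\frac{\mu\,2^{t+1+\ell}}{wK2^{(t-\ell)/2}}.$$
Different flushes at one level occupy disjoint rows. So $\|X_\ell\|_2^2$ is at most the sum of their squared norms, and their values of $r$ add up to at most $w$. This gives
$$\|X_\ell\|_2^2\le64\Big(w+\sum_{t\ge0}\Big(w2^{-t}+\frac{2\mu}K2^{3\ell/2-t/2}\Big)\Big)=O\Big(w+\frac{2^{3\ell/2}\mu}K\Big).\tag{7}$$
The total error is at most
$$\sqrt{\mu/K}+\sum_{\ell\ge1}2^{-\ell}\|X_\ell\|_2=O\big(\sqrt w+\sqrt{\mu/K}\big),$$
which proves the first claim.

*Other orders.* Take $K=\max\{1,\lfloor M/(C_0w\log w)\rfloor\}$, and buffer individual non-zero entries instead of rows. Level $\ell$ has one buffer, with capacity $\lceil Kw2^{-\ell/2}\rceil$. An entry takes $O(\log w+\ell)$ bits, so the memory bound holds. The number of flushes at level $\ell$ is $J_\ell\le1+2^{3\ell/2}\mu/(Kw)$.

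We choose the signings differently. In a given flush, let $r_i$ and $c_j$ count the positions to be signed in row $i$ and in column $j$. Consider first those positions with $r_i\ge c_j$, and put $U_{ij}=r_i^{-1/2}$ there and zero elsewhere. All rows and columns of $U$ have length at most $1$. Lemma 1 gives a signing $Y$ of these positions such that
$$\sum_{i:\,r_i>0}\frac{(Yz)_i^2}{r_i}\le64\|z\|_2^2\qquad\text{for all }z.$$

Index the flushes at level $\ell$ by $\beta$. Each position occurs in at most one of them, so $\sum_\beta r_{i\beta}\le w$. By the Cauchy–Schwarz inequality,
$$\Big\|\sum_\beta Y_\beta z\Big\|_2^2\le\sum_i\Big(\sum_\beta r_{i\beta}\Big)\sum_{\beta:\,r_{i\beta}>0}\frac{(Y_\beta z)_i^2}{r_{i\beta}}\le64wJ_\ell\|z\|_2^2.$$
Treat the positions with $r_i<c_j$ in the same way, with rows and columns exchanged. Negating the signing of a whole flush does not affect these estimates, so the sparsity argument still applies. We obtain $\|X_\ell\|_2^2\le256wJ_\ell$, which is again (7). □

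PROOF OF THEOREM 2: Sparsity $m_1$ is always available, so it suffices to attain the other term in $\Psi_\gamma$. Put $\lambda=\max\{1,m_0/M\}$, and let $q$ be a positive integer with $q\le\lambda^{2/3}$. Note that $\sqrt q\le\lambda/q$. We show how to attain sparsity $O(m_0\lambda/q)$.

If $q>n$, then $m_0\lambda/q\ge m_0\sqrt n\ge m_1$, and there is nothing to prove. Otherwise divide the matrix into a $q\times q$ grid of tiles, each with at most $w=\lceil n/q\rceil\le2n/q$ rows and columns. Read the tiles one after another, each in row order. Apply Lemma 6 to each tile with $\tau=S/m$, where $m$ is to be chosen, reusing the memory.

The output has at most $m$ non-zero entries. The squared norm of a block matrix is at most the sum of the squared norms of its blocks. Hence
$$\|A-\tilde A\|_2^2=O\Big(\tau^2w\Big(q^2+\frac mM\Big)\Big)=O\Big(\epsilon^2\Big(\frac{q\,m_0^2}{m^2}+\frac{m_0^2}{qMm}\Big)\Big).$$
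This is at most $\epsilon^2$ for some $m=O(m_0\sqrt q+m_0\lambda/q)=O(m_0\lambda/q)$.

For part 1, take $q=p$. With $p$ passes in the row order, pass $j$ processes the $j$-th column of tiles and ignores all other entries.

For part 2, take $q=\lfloor\lambda^{2/3}\rfloor$ and use the tile order itself. Then $\lambda/q\le2\lambda^{1/3}$.

For part 3, use a single tile and the last assertion of Lemma 6. □

## 5 Conclusions

For one pass in a fixed order, the randomness in the procedure of [AHK06] is worth $\Theta(\sqrt nS/\epsilon)$ bits of memory in the row order and in the best order, provided that $\sqrt n\ll S/\epsilon\ll n^{3/2}$. No fixed order needs less. Reducing the memory by a factor $\lambda$ multiplies the optimal output size by $\Theta(\lambda)$ in the row order and by $\Theta(\lambda^{1/3})$ in the best order, until the trivial bound is reached.

Our lower bounds do not cover algorithms that choose the reading order adaptively or change it between passes. We have not shown that the dependence on $p$ is tight outside the range of Theorem 2(1). Finally, the algorithms serve to establish the memory trade-off, and we make no claim about the time or scratch space needed to find their signings.

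## A Signings

The theorem of [KLS20], applied to uniform random signs, states that for any vectors $v_1,\dots,v_r$ there are signs $\xi_e$ with
$$\Big\|\sum_e\xi_ev_ev_e^\top\Big\|_2\le4\,\Big\|\sum_e(v_ev_e^\top)^2\Big\|_2^{1/2}.$$

**Lemma 1 (restated)** *If all rows and columns of a non-negative matrix $U$ have Euclidean length at most $1$, then there are signs $\xi_{ij}$ with $\|(\xi_{ij}U_{ij})\|_2\le8$.*

PROOF: Take an orthonormal system with a vector $e_i$ for each row and a vector $e'_j$ for each column. Put $v_{ij}=\sqrt{U_{ij}}\,(e_i+e'_j)$. Then
$$\sum_{ij}(v_{ij}v_{ij}^\top)^2=2\sum_{ij}U_{ij}^2(e_i+e'_j)(e_i+e'_j)^\top\preceq4\sum_{ij}U_{ij}^2\big(e_ie_i^\top+e'_j{e'_j}^\top\big)\preceq4I.$$
So some choice of signs gives $\|\sum_{ij}\xi_{ij}v_{ij}v_{ij}^\top\|_2\le8$. The matrix $(\xi_{ij}U_{ij})$ is an off-diagonal block of this sum, and hence also has norm at most $8$. □
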